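\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\dep}{D}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sh}{\mathcal{S}}

\title{Minimal MeDIL Causal Models from Overlapping Ancestor Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markham and Grosse-Wentrup reduced the search for a minimal measurement
dependence inducing latent (MeDIL) causal model to the search for a minimum edge
clique cover. We prove this theorem directly from the definition of
d-separation, using one shortest-path argument and a count of descendant sets.
The proof covers conditioning sets of every size, competing models with arrows
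between latents, and both kinds of minimum cover. It also gives the converse for
models with the fewest latents. A five-variable example shows that a lower bound
on arrows, stated as a consequence of the theorem, needs an additional hypothesis.
\end{abstract}

\section{INTRODUCTION}

Many data sets record effects whose causes go unobserved. If no recorded
variable influences another, as is often assumed for the items of a
questionnaire, then every dependence in the data has a hidden origin. One would
like to know how little hidden structure is enough to explain it.

\citet{mgw}, cited below as MGW, give a combinatorial answer. Join two
measurements when they are dependent, take a minimum edge clique cover of the
resulting graph, and give each clique its own latent parent. Their main result
(Proposition~7) says that this produces a minimal MeDIL causal model.

The proof given here rests on two observations. First, when only sinks are
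conditioned on, d-connection is ordinary connectivity in a union of ancestor
sets. Second, the sets of measurements lying below the individual latents form a
clique cover. Both hold in any model as it stands, so no model has to be
projected, moralized or brought into a normal form.

Section~\ref{sec:models} sets out the definitions and proves the first
observation. Section~\ref{sec:covers} proves the theorem. Section~\ref{sec:alg}
records its algorithmic meaning, Section~\ref{sec:app} works through an example
that marks its limits, and Section~\ref{sec:disc} concludes.

\subsection{RELATED WORK}

The theorem and its construction are due to MGW. Their argument is brief, but it
leaves three things to be supplied. Its preparatory step (their Proposition~6)
treats only one conditioning variable. That step also takes dependent
measurements to share a parent, which can fail (Example~\ref{ex:chain}).
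Finally, minimality is asserted without a comparison against models that do not
come from covers. \citet{ncfa} recall the same preparatory argument and take the
cover construction as their definition of a minimum model.

The shortest complete proof we know how to assemble from earlier work uses
general theory. One projects out the latents, invokes the theorem that this
preserves separation \citep{rs}, and reads the separations off the resulting
bidirected graph \citep{richardson,dr}. The moralization theorem of \citet{ldll}
can be used instead. Proposition~\ref{prop:conn} below is therefore known as a
statement. Our proof of it is a one-step version of the familiar device of
rerouting a path along a directed path to one of its ends
\citep[cf.][]{richardson}. For minimality, one can remove arrows between latents
and then nested latents by the reductions of \citet{evans}, or pass to the
descendant sets of the sources. That such sets form a clique cover goes back to
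\citet{mz}, and it appears for causal graphs in \citet{textor} and
\citet[Theorem~1]{uec}. The link between set intersections and clique covers is
due to \citet{egp}.

Our contribution is the economy of the argument. One shortest path replaces both
the case distinction of MGW and the general separation theorems needed to
complete it. One count, taken over all latents, gives the lower bound on
latents, the absence of arrows between them, and the converse. No cited result
is used in any proof.

\section{MEDIL CAUSAL MODELS AND MINIMALITY}
\label{sec:models}

Graphs are finite. Paths repeat no vertex, and they ignore the directions of
arrows unless called directed. Each vertex is its own ancestor, and $\an(W)$ is
the set of ancestors of members of $W$. An inner vertex of a path is a
\emph{collider} if both of its arrows on the path point to it. A path is
\emph{open given $Z$} if its colliders lie in $\an(Z)$ and its other inner
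vertices lie outside $Z$. Two vertices outside $Z$ are \emph{d-connected given
$Z$} if an open path joins them, and \emph{d-separated} otherwise. Two sets are
d-separated if each vertex of one is d-separated from each vertex of the other,
so it suffices to consider pairs.

\begin{defn}[MeDIL Causal Model]
An \emph{MCM} is a directed acyclic graph (DAG) whose vertices are divided into
\emph{latents} $L$ and \emph{measurements} $M$, such that the measurements are
exactly the sinks and each has a parent. It is \emph{flat} if no arrow joins two
latents. Models that differ only in the names of their latents are identified.
\end{defn}

Fix a distribution $P$ on $M$, and let $U$ be its \emph{undirected dependency
graph}, which joins the dependent pairs. MGW make the causal Markov and
faithfulness assumptions. We need only the following consequence: \emph{the
conditional independencies of $P$ are exactly the d-separations over $M$ of some
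MCM $G^*$}. Here ``over $M$'' means that the conditioning set also lies in $M$.

\begin{defn}[Consistency and Faithfulness]
An MCM is \emph{observationally consistent} if every edge of $U$ is a pair
d-connected given $\emptyset$. It is \emph{faithful} (measurement-faithful) if,
in addition, every conditional independence of $P$ is one of its d-separations.
\end{defn}

\begin{example}[MGW, Figure 1]
\label{ex:chain}
Let $U$ be the triangle $123$ together with the edge $34$. The flat model
$a\to1,2,3$ and $c\to3,4$ is consistent. So is the model $a\to1,b$ and $b\to2,3$
and $c\to3,4$, in which $1$ and $2$ share an ancestor but no parent.
\end{example}

\begin{defn}[Minimal MCM]
\label{def:min}
A \emph{minMCM} is a consistent MCM that is \emph{least expressive}, meaning
that each of its d-connections over $M$ holds in every consistent MCM, and that
meets two criteria:
\begin{enumerate}
\item it is faithful;
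\item every latent is necessary: deleting it does not leave a consistent MCM.
\end{enumerate}
\end{defn}

Criterion 2 is the measurement-Markov criterion in the form that MGW use in
their proof. Their definition words it informally, as having as few
d-separations given sets of latents as faithfulness permits.
Proposition~\ref{prop:markov} treats that form too.

For a DAG $G$ with a designated set $M$ of sinks, let $\dep(G)$ be the graph on
$M$ that joins distinct $x$ and $y$ when $\an(x)$ meets $\an(y)$.

\begin{prop}
\label{prop:conn}
Let $x,y\in M$ be distinct, let $Z\subseteq M\setminus\{x,y\}$, and put
$W=Z\cup\{x,y\}$. Then $x$ and $y$ are d-connected given $Z$ in $G$ if and only
if a path of $\dep(G)$ inside $W$ joins them.
\end{prop}

\begin{proof}
The second condition says that a chain of overlapping sets $\an(w)$, $w\in W$,
leads from $\an(x)$ to $\an(y)$. Each of these sets is connected in $G$, and
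each arrow inside $\an(W)$ lies within one of them, namely any that contains its
head. So the condition holds exactly when a path of $G$ inside $\an(W)$ joins
$x$ to $y$. An open path is such a path, because from any of its vertices its
arrows lead to a collider or an end.

Conversely, suppose such a path exists. Take a shortest path $\pi$ inside
$\an(W)$ from $\an(x)$ to $\an(y)$, with ends $a$ and $b$. If $a=b$, choose this
vertex as late as possible in a topological order. Extend $\pi$ by directed
paths from $a$ to $x$ and from $b$ to $y$. These stay in $\an(x)$ and $\an(y)$
respectively, so by the choice of $\pi$ no vertex repeats. Every collider of the
extended path is an inner vertex of $\pi$, hence outside $\an(x)\cup\an(y)$,
hence in $\an(Z)$. Every other inner vertex has a child, so it is not in $Z$.
The extended path is open.
\end{proof}

Taking $Z=\emptyset$ shows that $\dep(G^*)=U$, that $H$ is consistent exactly
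when $U\subseteq\dep(H)$, and that every faithful $H$ has $\dep(H)=U$.

\section{MINIMAL MODELS FROM EDGE CLIQUE COVERS}
\label{sec:covers}

A \emph{cover} of $U$ is a set $\C$ of nonempty cliques such that every edge and
every vertex lies in one of them.\footnote{Covering the vertices only adds a
singleton for each isolated vertex to a minimum edge clique cover. This is needed
because every measurement must have a parent.} It is \emph{clique-minimum} if it
minimizes $|\C|$, \emph{assignment-minimum} if it minimizes
$\sum_{C\in\C}|C|$, and \emph{minimum} if it is either. No member can be dropped
from a minimum cover. Let $G_\C$ be the flat MCM with one latent for each
$C\in\C$, whose children are the elements of $C$.

In the other direction, let the \emph{shadow} $K_\ell$ of a latent $\ell$ in an
MCM $H$ be the set of measurements descending from $\ell$. Shadows are nonempty,
every measurement lies in one, and two distinct measurements have a common
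ancestor exactly when they lie in a common shadow. Thus
\begin{equation}
\label{eq:shadow}
\text{the shadows of any MCM $H$ form a cover of $\dep(H)$.}
\end{equation}

The first sentence of the next proposition is the theorem of MGW.

\begin{prop}
\label{prop:main}
If $\C$ is a minimum cover of $U$, then $G_\C$ is a minMCM. Its d-separations
over $M$ are exactly the conditional independencies of $P$. Moreover:
\begin{enumerate}
\item[(a)] the faithful MCMs with the fewest latents are exactly the $G_\C$ with
$\C$ clique-minimum;
\item[(b)] among flat faithful MCMs, those with the fewest arrows are exactly
the $G_\C$ with $\C$ assignment-minimum.
\end{enumerate}
\end{prop}

\begin{proof}
For any cover $\C$ and any consistent $H$,
\[
\dep(G_\C)=U=\dep(G^*)\subseteq\dep(H).
\]
By Proposition~\ref{prop:conn}, $G_\C$ and $G^*$ have the same d-connections
over $M$, and all of these hold in $H$. So $G_\C$ represents exactly the
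independencies of $P$, and it is faithful and least expressive. If $\C$ is
minimum, no member can be dropped, which is criterion~2.

Now let $H$ be faithful. By \eqref{eq:shadow}, its set $\Sh$ of shadows covers
$U$. Since $H$ has at least $|\Sh|$ latents and $G_\C$ has $|\C|$, the least
number of latents equals the least size of a cover. If $H$ attains it, no latent
has its shadow contained in that of another. An arrow $\ell\to\ell'$ between
latents would give $K_{\ell'}\subseteq K_\ell$, so there is none, and
$H=G_\Sh$. This proves (a). A flat faithful $H$ has
$\sum_\ell|K_\ell|\ge\sum_{K\in\Sh}|K|$ arrows, with equality exactly when
$H=G_\Sh$. This proves (b).
\end{proof}

The further properties listed by MGW can be read off. Part (a) is their lower
bound on latents. The latents of $G_\C$ are sources, so every path between two
of them has a collider and they are d-separated given $\emptyset$. Latents can
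outnumber measurements, since the complete bipartite graph $K_{2,3}$ has five
vertices and needs six cliques. Their lower bound on arrows is discussed in
Section~\ref{sec:app}.

It remains to treat the other wording of criterion~2. It compares models with
different latents, so we make it precise without naming them. For
$Z\subseteq L$, the \emph{pattern} of $Z$ is the set of pairs of measurements
that are d-connected given $Z$. It equally records which pairs are d-separated.
Let $R(H)$ be the set of all patterns of $H$. We call a faithful $G$
\emph{measurement-Markov} if no faithful $H$ has
$R(H)\subsetneq R(G)$.\footnote{This formalization is ours. A raw tally of
statements cannot be what is meant, because it varies among minimum covers. The
covers $\{124,235,13\}$ and $\{124,235,123\}$ of the same graph are both
clique-minimum, and the second has strictly more d-connections given latents.}
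In Example~\ref{ex:chain}, the second model has all four patterns of the first,
and also the pattern $\{23,34\}$ of $Z=\{a\}$. It therefore fails the criterion,
as MGW intend.

\begin{prop}
\label{prop:markov}
If $\C$ is a minimum cover of $U$, then $G_\C$ is measurement-Markov.
\end{prop}

\begin{proof}
Write $[K]$ for the set of pairs in $K$. Given a set $T$ of latents in an MCM
$H$, let $Z$ consist of the latents with no ancestor in $T$. Then $\an(Z)=Z$. On
a path between measurements, a collider in $Z$ is next to a non-collider in $Z$,
so the open paths are the collider-free paths of $H-Z$.
Proposition~\ref{prop:conn}, applied to $H-Z$ with empty conditioning set, shows
that the pattern of $Z$ is $\bigcup_{\ell\in T}[K_\ell]$. So every such union
lies in $R(H)$. In a flat model every $Z$ arises in this way, so $R(G_\C)$
consists exactly of the unions of sets $[C]$ with $C\in\C$.

Suppose $H$ is faithful and $R(H)\subseteq R(G_\C)$. Disregard singleton cliques
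and shadows, which contain no pairs. For each shadow $K$ of $H$ we have
$[K]=[C_1]\cup\dots\cup[C_r]$ with distinct $C_i\in\C$. If $r\ge2$, two of the
$C_i$ overlap because the complete graph on $K$ is connected, and replacing
$C_1,\dots,C_r$ by their union $K$ lowers both the number of cliques and their
total size. Hence $r=1$ and $K\in\C$. The shadows cover all edges of $U$ and no
member of $\C$ can be dropped, so every member is a shadow. Therefore
$R(G_\C)\subseteq R(H)$.
\end{proof}

\section{THE ALGORITHM AND ITS COMPLEXITY}
\label{sec:alg}

The algorithm of MGW computes a minimum cover $\C$, by the method of
\citet{gramm} or of \citet{ennis}, and returns $G_\C$.
Propositions~\ref{prop:main} and~\ref{prop:markov} establish its correctness.
The covering step cannot be avoided when latents are minimized: by
Proposition~\ref{prop:main}(a), the child sets of any optimal model form a
clique-minimum cover, and finding such a cover is NP-hard \citep{ksw}.

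\section{APPLICATION TO THE BOUND ON ARROWS}
\label{sec:app}

Proposition~8 of MGW states that the model of an assignment-minimum cover has
the fewest arrows among \emph{all} faithful MCMs. This is too strong, and
flatness cannot be omitted from Proposition~\ref{prop:main}(b).

Let $U$ be the complete graph on $\{x,y,u,v,w\}$ with the edge $xy$ removed. In
any cover, the cliques containing $x$ have total size at least $4$, and so do
those containing $y$. No clique contains both, so every $G_\C$ has at least $8$
arrows. But the model with latents $a,b,h$ and arrows
\[
a\to x,\quad a\to h,\quad b\to y,\quad b\to h,\quad
h\to u,\quad h\to v,\quad h\to w
\]
has only $7$. Its graph $\dep$ equals $U$, so it is faithful by
Proposition~\ref{prop:conn}. \citet[Section~4.2]{textor} observe a similar
saving for DAGs without latents. The main theorem of MGW and their bound on
latents are unaffected.

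\section{DISCUSSION}
\label{sec:disc}

Both halves of the proof read the same relation, that of a latent being an
ancestor of a measurement. Grouped by measurement, it gives the ancestor sets
whose overlaps decide d-separation. Grouped by latent, it gives the clique
cover.

Like the original theorem, these results concern conditional independence. They
do not assert that $P$ is a margin of a distribution Markov to $G_\C$, since
latent structures can impose further constraints \citep{evans}. Nor do they
determine the least number of arrows when latents may cause one another, which
by Section~\ref{sec:app} is a different optimization problem.

\end{document}
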